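# How Many Control Units Does Always-On Experimentation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that runs indefinitely keeps assigning units to a control arm because its baseline may drift. The Always-On framework of Sandoval, Arbour, Feller and Jordan compares every treatment with concurrent controls. We determine how far the control arm can shrink if the false discovery rate must be at most $\alpha$ under arbitrary drift. We assume that boundedly many treatments are active at once and that a null treatment stays ineffective while it is active. Cost is measured when no drift occurs, with Bernoulli outcomes and two effect sizes. For designs that make discoveries at a linear rate, with a limiting false fraction $\beta<\alpha$, the sharp threshold for the number of controls among the first $n$ units is
$$\frac{1-\alpha}{(\alpha-\beta)\,\mathcal L}\,\log n,$$
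where $\mathcal L$ is Lorden's $L$-number of two Bernoulli laws. The lower bound needs only a single jump in the baseline. A design tuned to the Bernoulli parameters attains the threshold with probability arbitrarily close to one, and it keeps the discovery rate of a screening rule that uses no controls.

## 1 Introduction

When treatments are cheap to generate, the scarce resource of an experimentation platform is its units. Sandoval, Arbour, Feller and Jordan [14] formalize this regime as *Always-On experimentation*: treatments enter and leave a running experiment, and the false discovery rate (FDR) is controlled throughout. Their tests use concurrent controls only, which protects them against a changing baseline. The protection is costly. With $K$ active treatments and equal allocation, a fraction $1/(K+1)$ of all units goes to the control, even if the baseline has never moved.

Comparing treatments with a historical baseline removes this cost, but an unnoticed rise in the baseline can then make every later discovery false. We therefore ask for two properties at once. A design should control the FDR however the baseline drifts, and it should use as few control units as possible when there is no drift.

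We find the exact trade-off, with a bounded number of active treatments and a null status that does not change over time. Suppose that, without drift, outcomes are Bernoulli and all effective treatments share one effect size. Consider a design that then makes discoveries at a linear rate, a fraction $\beta$ of them false, and spends $b\log n$ of its first $n$ units on the control. Its worst-case FDR under drift is at least
$$\Phi(b,\beta):=\beta+\frac{1-\beta}{1+b\mathcal L}.\tag{1}$$
Conversely, there are designs that behave in this way with probability arbitrarily close to one and whose worst-case FDR is at most arbitrarily little above (1). Solving $\Phi(b,\beta)=\alpha$ gives the threshold in the abstract. The saving is specific to the FDR: controlling each treatment's type-I error under drift, with nontrivial power, takes a number of controls linear in the number of treatments.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the lower bounds, and Section 5 constructs the matching design. All proofs are in the appendices.

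## 2 Related Work

**Platform trials and non-concurrent controls.** Regression adjustments can make use of non-concurrent controls, but their validity depends on the form of the time trend [1]. Kopp-Schneider et al. [8] show that external controls typically bring no power gain under strict type-I error control. These results concern individual comparisons. We place no model on the trend and use the FDR as the error criterion.

**Online multiple testing.** Online testing with false discovery guarantees goes back to Foster and Stine [6]. The procedure in [14] adapts e-LOND [18]. It is stated for identically distributed units, but its validity rests on a supermartingale property that also holds under the drift considered here. Its optimality theorem holds the allocation fixed, and the choice of propensity scores is left as future work. Our design bounds the expected supremum of the false discovery proportion, a criterion studied in [17].

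**Random audits.** Certifying a stream by inspecting a random part of it is the idea behind continuous sampling plans [3, 4, 16]. Our running estimate of the number of weak treatments follows the plan of Wald and Wolfowitz [16]. In multiple testing, Xu et al. [19] query an expensive statistic with a probability determined by a proxy, and Polat et al. [12] control the FDR in a fixed pool using a random audit with exact labels. In our problem the design must also decide how much noisy evidence each audit collects. To our knowledge, neither the logarithmic order of the number of controls nor its constant was known.

**Sequential analysis.** Lorden [9] introduced the $L$-numbers and their Bayes characterization. Our lower bound uses a variant of Page's CUSUM statistic [11]. Weighting possible change times by the reflections of this statistic is an idea from the optimality proofs of Moustakides [10] and Ritov [13].

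## 3 Always-On experimentation under drift

Treatments wait in an infinite queue, and $0$ denotes the control. Fix a threshold $\delta\ge0$ and a bound $K<\infty$ on the number of active treatments. For each unit $n=1,2,\dots$, a *design* and an *environment* act in the following order.

1. The design may admit new treatments, subject to the bound $K$. The environment gives each of them a hidden, permanent label, *null* or *non-null*.
2. The environment selects hidden outcome distributions on $[0,1]$ for the control and the active treatments. We write $\mu_n(\cdot)$ for their means.
3. The design assigns the unit to an arm $A_n$ and observes a fresh draw $Y_n$ from that arm's distribution.
4. The design may permanently remove active treatments. It may declare a treatment a discovery at the moment of its removal.

The design may also stop, after which no unit is assigned and no discovery is made. The following two assumptions are in force throughout.

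**Assumption 1 (Predictability).** The design and the environment each act on the observed past and on their own private randomness. The two sources of randomness are independent.

**Assumption 2 (Null treatments).** If $a$ is null, then $\mu_n(a)-\mu_n(0)\le\delta$ whenever $a$ is active.

Nothing else restricts the drift. It may affect arms differently, and it may react to past assignments and outcomes.

An environment is *stationary* if the control distribution is fixed and the queued treatments have i.i.d. outcome distributions that never change. In that case a treatment is labeled null exactly when its effect is at most $\delta$.

### 3.1 Error and cost

Let $R_n$ be the number of discoveries and $C_n$ the number of control assignments through unit $n$, and let $R_\infty=\lim_nR_n$. Let $\mathrm{FDP}_n$ be the number of null discoveries through unit $n$, divided by $R_n\vee1$. We call a design *$\alpha$-valid* if $\mathbb E[\mathrm{FDP}_n]\le\alpha$ for every $n$ and every environment.

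We fix $0<q<p<1$ with $p+\delta\le1$. One should think of $q$ as the usual control mean and of $p+\delta$ as the mean of an effective treatment. Then $p$ is the control mean that would explain the treatment's success away.

### 3.2 Lorden's number

Let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(x)$ under $\mathbb P_x$. Define
$$\ell(1)=\frac pq,\qquad \ell(0)=\frac{1-p}{1-q},\qquad \Pi_j=\prod_{i\le j}\ell(\xi_i),\qquad \tau=\inf\{j\ge1:\Pi_j\le1\}.$$
Lorden's number is
$$\mathcal L=\mathcal L(q,p):=\frac{\mathbb P_p(\tau=\infty)}{\mathbb E_q[\tau]}=\frac{1-\mathbb E_q[\Pi_\tau]}{\mathbb E_q[\tau]}.$$
To interpret it, imagine sampling controls until they favor $q$ at least as much as $p$. Then $\mathcal L$ is the probability that this check never clears a raised baseline, divided by its expected cost under the usual baseline.

The next lemma collects standard facts. We write $\mathrm{kl}(q,p)$ for the Kullback–Leibler divergence of Bernoulli$(q)$ from Bernoulli$(p)$.

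**Lemma 3.1.** *(i) $\mathbb P_q(\tau>m)\le\rho^m$, where $\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}<1$.*

*(ii) $\mathcal L$ is positive and continuous on $\{0<q<p<1\}$.*

*(iii) $\frac{1-p}{1-q}\,\mathrm{kl}(q,p)\le\mathcal L\le\mathrm{kl}(q,p)$.*

## 4 Lower Bounds on the Number of Control Units

Throughout this section, $\mathsf Q$ is a stationary environment whose control is Bernoulli$(q)$ and whose treatment means are all at most $p+\delta$.

For a possibly random time $\sigma$, let $\mathsf Q^\sigma$ be the environment that follows $\mathsf Q$ through unit $\sigma$ and then switches the control to Bernoulli$(p)$. The treatments keep the distributions they have under $\mathsf Q$, and all those admitted after unit $\sigma$ are labeled null. This respects Assumption 2. Only control units can reveal the switch.

**Theorem 4.1.** *Fix an $\alpha$-valid design. On $\{R_\infty=\infty\}$, define*
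$$\underline\beta=\liminf_n\mathrm{FDP}_n,\qquad \underline b=\liminf_n\frac{C_n}{\log R_n}.$$
*Then, with $\Phi(\infty,\beta)=\beta$,*
$$\mathbb E_{\mathsf Q}\big[\mathbf 1\{R_\infty=\infty\}\,\Phi(\underline b,\underline\beta)\big]\le\alpha.\tag{2}$$
*In particular, suppose that $\mathsf Q$-almost surely $\log R_n/\log n\to1$ and $\underline\beta\ge\beta$, for a constant $\beta\in[0,\alpha)$. Then*
$$\liminf_n\frac{\mathbb E_{\mathsf Q}[C_n]}{\log n}\ge b^\star:=\frac{1-\alpha}{(\alpha-\beta)\mathcal L}.$$

The bound does not depend on $K$, so sharing the control among a bounded number of treatments cannot improve it. The proof, in Appendix A.1, switches the baseline at most once, immediately after a discovery. The theorem therefore holds even if drift may occur only between the sub-experiments of [14].

The switch time in that proof depends on the data. Deterministic switch times give almost the same bound.

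**Proposition 4.2.** *Suppose only that $\mathbb E[\mathrm{FDP}_n]\le\alpha$ for all $n$ under $\mathsf Q^m$, for every deterministic $m$. Fix $b>0$ and $\beta\in[0,1)$. Let $E$ be the event that $R_n/n$ has a positive limit, $\mathrm{FDP}_n\to\beta$, and $\limsup_nC_n/\log n\le b$. Then*
$$\mathsf Q(E)\left(\beta+\frac{1-\beta}{1+b\,\mathrm{kl}(q,p)}\right)\le\alpha.$$

If $\mathsf Q(E)=1$ and $\beta<\alpha$, Lemma 3.1(iii) gives $b\ge\frac{1-p}{1-q}\,b^\star$. For click-through rates $q=0.01$ and $p=0.02$, this factor is about $0.99$.

Sandoval et al. [14] also control the type-I error of each treatment. A standard change of measure (see [7]) shows that keeping this guarantee under drift rules out a logarithmic control arm.

**Proposition 4.3.** *Let $0<\gamma_0<\gamma_1<1$. Suppose that, in every environment, each treatment is both null and discovered with probability at most $\gamma_0$. Suppose that under $\mathsf Q$ each treatment has mean $p+\delta$ with probability $\zeta>0$, and given this is discovered with probability at least $\gamma_1$. Then the $\mathsf Q$-expected number of controls assigned while at least one of the first $m$ treatments is active is at least*
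$$\frac{m\,\zeta\,\mathrm{kl}(\gamma_1,\gamma_0)}{K\,\mathrm{kl}(q,p)}.$$

## 5 Constructing a Design That Attains the Bound

We start from an arbitrary *screening rule*. Such a rule assigns a positive, bounded number of consecutive units to one treatment. It then *nominates* or discards the treatment using those outcomes alone. A truncated sequential test against a historical baseline is an example.

In a stationary environment, the rule produces nominees at the rate
$$\theta=\frac{\mathbb P(\text{a treatment is nominated})}{\mathbb E[\text{units per treatment}]}.$$
Given $\beta\in[0,1)$, we call a stationary environment *favorable* if its control mean is at most $q$, if $\theta>0$, and if a nominee has mean below $p+\delta$ with probability at most $\beta$.

### 5.1 Retests, probes and audits

Choose $0<\eta<\min\{(p-q)/4,(1-\beta)/3\}$ and an integer $k$ such that
$$k^{-1}+k^{-1/2}\le\eta,\qquad e^{-\eta^2k/2}\le\eta.\tag{3}$$
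Put $q'=q+2\eta$ and $p'=p-2\eta$. Let $\ell',\tau',\rho',\mathcal L'$ be the quantities of Section 3.2 for the pair $(q',p')$, and let $\omega=\mathbb P_{p'}(\tau'=\infty)>0$. We use three checks on a nominee $a$.

* A **retest of size $m$** assigns $m$ units to $a$. It *flags* $a$ if their average outcome is below $p+\delta-\eta/4$.
* A **probe** privately draws $J$ uniformly from $\{1,\dots,k\}$. It assigns $J-1$ units to $a$ and then one unit to the control, whose outcome we call $Y$. If the treated outcomes sum to less than $(p+\delta)(J-1)-\eta k$, the probe outputs $1$. Otherwise it outputs a Bernoulli$(Y)$ bit.
* An **audit with cap $m$** repeats probes. It *passes* as soon as the product of $\ell'$ over the outputs is at most $1$. It *fails* if this has not happened after $m$ probes.

A probe hides a single control among many treated units. An environment that makes a null treatment look good must then raise the hidden control's mean as well.

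**Lemma 5.1.** *(i) In every environment and given any past, an audit of a null treatment fails with probability at least $\omega$.*

*(ii) In a stationary environment with control mean at most $q$, consider a treatment with mean at least $p+\delta-\eta/2$. Its audit with cap $m$ fails with probability at most $\rho'^{\,m}$. The number of controls used is stochastically at most $\tau'$ under $\mathbb P_{q'}$.*

### 5.2 The design

Retests use no controls and estimate the errors caused by screening noise. Audits are much rarer and look for errors caused by drift.

> **Algorithm 1 (Audited screening).**
>
> **Input:** a screening rule, the values $q,p,\beta$, a budget $b>0$, and tuning parameters $\eta,k,g,r_0$.
>
> Set $c=b/\mathbb E_{q'}[\tau']$, $m_r=\lceil r^{1/4}\rceil$ and $\widehat Z_{r_0}=0$. Screen treatments one at a time. When one is nominated, let $r$ be one plus the number of discoveries so far. An *alarm* stops the experiment at once.
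>
> **Run-in ($r\le r_0$).** Retest the nominee with size $r_0$, and discard it if it is flagged. Otherwise run $g$ audits with cap $r_0$. Raise an alarm if any of them fails, and declare a discovery if all pass.
>
> **Main phase ($r>r_0$).**
> 1. With probability $r^{-1/2}$, retest the nominee with size $m_r$.
> 2. Set $\widehat Z_r=\widehat Z_{r-1}+\sqrt r\,\mathbf 1\{\text{flagged}\}$. Raise an alarm if $\widehat Z_r>(\beta+\eta)r$.
> 3. If the nominee was retested and not flagged, audit it with probability $c\sqrt r/s_r$ and cap $m_r$, where $s_r=r-\widehat Z_{r-1}$. Raise an alarm if the audit fails.
> 4. Declare the nominee a discovery.

While the algorithm runs, $s_r\ge(1-\beta-\eta)r$. The probability in step 3 is therefore at most one when $r_0$ is large.

**Theorem 5.2.** *Fix $b>0$, $\beta\in[0,1)$ and $\varepsilon>0$. There are tuning parameters, depending only on $q,p,b,\beta,\varepsilon$, for which Algorithm 1 has the following properties with every screening rule.*

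*(i) In every environment, $\mathbb E[\sup_n\mathrm{FDP}_n]\le\Phi(b,\beta)+\varepsilon$.*

*(ii) In every favorable environment, with probability at least $1-\varepsilon$, no alarm is raised and*
$$\frac{R_n}n\to\theta,\qquad \mathrm{FDP}_n\to\mathbb P(\text{null}\mid\text{nominated}),\qquad \limsup_n\frac{C_n}{\log n}\le b.$$

Part (i) is a finite-sample guarantee that covers all stopping times. It holds whether or not the planning values $q,p,\beta$ are correct. Together, Theorems 4.1 and 5.2 give an exact answer.

**Corollary 5.3.** *Let $\mathsf Q$ be stationary with Bernoulli outcomes, control mean $q$, and treatment means in $\{q+\delta,p+\delta\}$. Fix a screening rule with rate $\theta>0$ whose nominees are null with probability $\beta<1$. For every $K\ge1$ and $b>0$,*
$$\sup_{\alpha\text{-valid designs}}\mathsf Q\left(\frac{R_n}n\to\theta,\ \ \mathrm{FDP}_n\to\beta,\ \ \limsup_n\frac{C_n}{\log n}\le b\right)=\min\left\{1,\frac{\alpha}{\Phi(b,\beta)}\right\}.$$
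*If $\beta<\alpha$, the supremum equals one exactly when $b\ge b^\star$.*

For example, let $q=0.4$ and $p=0.6$. Gambler's ruin formulas give $\mathbb P_p(\tau=\infty)=1/5$ and $\mathbb E_q[\tau]=3$, so $\mathcal L=1/15$. With $\alpha=0.05$ and $\beta=0.01$, the asymptotic cost is $b^\star\log2\approx247$ control units each time the experiment doubles in length.

## 6 Conclusion

With bounded concurrency and fixed null status, protecting the FDR against arbitrary drift costs logarithmically many control units when no drift occurs. We found the exact constant for Bernoulli outcomes with two effect sizes. It is inversely proportional to $\alpha-\beta$, the part of the error budget that screening leaves unused.

Our cost statements are asymptotic, and we have not optimized the run-in. We guarantee validity under drift but make no claim about power there. It remains open to find the exact constant for a general distribution of effects, and to decide whether concurrency that grows with $n$ can lower it.

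## A Proofs of the Main Results

In almost sure statements, the constants in $O(\cdot)$ may be random.

### A.1 Proof of Theorem 4.1

Let $\mathcal F_n$ be generated by the observed history through unit $n$ and by the outcome distributions of the treatments admitted so far. Let $T_n$ count the discoveries through unit $n$ whose mean exceeds $q+\delta$. Call $n$ a *discovery time* if $R_n>R_{n-1}$.

Put $\ell_n=\ell(Y_n)$ if unit $n$ is a control and $\ell_n=1$ otherwise, and let $\Lambda_n=\prod_{i\le n}\ell_i$. For a stopping time $\sigma$, the density of $\mathsf Q^\sigma$ with respect to $\mathsf Q$ on $\mathcal F_n$ is $\Lambda_n/\Lambda_{n\wedge\sigma}$. Write $\mathsf P=\mathsf Q^0$. Then $\mathsf Q^\sigma$ agrees with $\mathsf Q$ up to time $\sigma$. Given $\mathcal F_\sigma$, the future has the same law under $\mathsf Q^\sigma$ as under $\mathsf P$.

Define the $[0,1]$-valued variables
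$$V_n=1-\mathbb E_{\mathsf P}\Big[\frac{R_n+1}{R_\infty+1}\,\Big|\,\mathcal F_n\Big],\qquad V_n^+=1-\mathbb E_{\mathsf P}\Big[\frac{R_{n-1}+1}{R_\infty+1}\,\Big|\,\mathcal F_n\Big].$$
They are also defined $\mathsf Q$-almost surely, because $\mathsf P$ and $\mathsf Q$ are equivalent on $\mathcal F_n$. The variable $V_n$ measures the share of discoveries that would follow a switch at time $n$. The definitions give
$$\mathbb E_{\mathsf Q}[\ell_nV_n^+\mid\mathcal F_{n-1}]=V_{n-1},\qquad d_n:=V_n^+-V_n=(1-V_n)\frac{R_n-R_{n-1}}{R_n+1}.\tag{4}$$
On $\{R_\infty=\infty\}$, let $\overline V$ be the limit superior of $V_n$ along discovery times.

**Step 1: validity bounds $\overline V$ from above.** At discovery times put
$$X_n=\Big(1-\frac{T_n+K}{R_n}(1-V_n)\Big)_+,$$
and put $X_n=0$ at other times. Let $\sigma$ be a $\mathsf Q$-almost surely finite stopping time. Set $\sigma'=\sigma$ if $X_\sigma>0$, and $\sigma'=\infty$ otherwise.

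Under $\mathsf Q^{\sigma'}$, on $\{\sigma'<\infty\}$, at most $T_\sigma+K$ discoveries are ever non-null. Hence for $n\ge\sigma'$,
$$\mathrm{FDP}_n\ge1-\frac{T_\sigma+K}{R_n}\ge1-\frac{T_\sigma+K}{R_\sigma}\cdot\frac{R_\sigma+1}{R_n+1}.$$
Let $n\to\infty$, apply Fatou's lemma, and condition on $\mathcal F_\sigma$. This gives $\mathbb E_{\mathsf Q}[X_\sigma]\le\alpha$.

We pass to $\overline X=\limsup_nX_n$ by the argument of Sudderth [15]. Lévy's theorem gives $\mathbb E_{\mathsf Q}[\overline X\mid\mathcal F_n]\to\overline X$. For $\varepsilon>0$, the first time $\sigma$ at which $X_n\ge\mathbb E_{\mathsf Q}[\overline X\mid\mathcal F_n]-\varepsilon$ is therefore finite almost surely. It follows that $\mathbb E_{\mathsf Q}[\overline X]\le\alpha+\varepsilon$ for every $\varepsilon>0$.

On $\{R_\infty=\infty\}$ we have $\limsup_n(T_n+K)/R_n=1-\underline\beta$, so $\overline X\ge\underline\beta+(1-\underline\beta)\overline V$. Thus
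$$\mathbb E_{\mathsf Q}\big[\mathbf 1\{R_\infty=\infty\}\big(\underline\beta+(1-\underline\beta)\overline V\big)\big]\le\alpha.\tag{5}$$

**Step 2: a supermartingale.** Define a CUSUM statistic that is reflected only at discovery times:
$$M_0=1,\qquad w_n=\mathbf 1\{R_n>R_{n-1}\}\,(1-M_{n-1}\ell_n)_+,\qquad M_n=M_{n-1}\ell_n+w_n.\tag{6}$$
Fix $\varepsilon>0$. From (6),
$$1+\varepsilon M_nV_n^+\le(1+\varepsilon M_{n-1}\ell_nV_n^+)\,e^{\varepsilon w_nV_n^+}.$$
If $d_n>0$, then $n$ is a discovery time and $M_n\ge1$. Since $V_n^+\le1$, in all cases
$$\frac{1+\varepsilon M_nV_n}{1+\varepsilon M_nV_n^+}=1-\frac{\varepsilon M_nd_n}{1+\varepsilon M_nV_n^+}\le e^{-\varepsilon d_n/(1+\varepsilon)}.$$
These two inequalities and (4) show that
$$(1+\varepsilon M_nV_n)\exp\Big\{\frac{\varepsilon}{1+\varepsilon}\sum_{i\le n}d_i-\varepsilon\sum_{i\le n}w_iV_i^+\Big\}$$
is a nonnegative $\mathsf Q$-supermartingale. It is almost surely bounded, and its first factor is at least one. Therefore
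$$\sum_{i\le n}d_i\le(1+\varepsilon)\sum_{i\le n}w_iV_i^++O(1)\qquad\mathsf Q\text{-almost surely}.\tag{7}$$

**Step 3: few controls force $\overline V$ to be large.** Work on $\{R_\infty=\infty\}$. Since $R_i-R_{i-1}\le K$, we have $d_i\to0$ and
$$\sum_{i\le n}\frac{R_i-R_{i-1}}{R_i+1}=\log R_n+O(1).$$
At all but finitely many discovery times, $V_i\le V_i^+\le\overline V+\varepsilon$. At other times, $d_i=w_i=0$. Lemma B.2 gives $\sum_{i\le n}w_i\le(\mathcal L+\varepsilon)C_n+O(1)$. Substituting in (7),
$$(1-\overline V-\varepsilon)\log R_n\le(1+\varepsilon)(\overline V+\varepsilon)(\mathcal L+\varepsilon)\,C_n+O(1).$$
Divide by $\log R_n$, take the limit inferior, and let $\varepsilon\downarrow0$ along a sequence. If $\underline b<\infty$, we obtain $1-\overline V\le\overline V\,\mathcal L\,\underline b$. Hence $\overline V\ge1/(1+\underline b\mathcal L)$, which also holds trivially if $\underline b=\infty$. Together with (5), this proves (2).

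For the last claim, note that $\Phi$ is nondecreasing in its second argument, and convex and decreasing in its first. Jensen's inequality gives $\Phi(\mathbb E_{\mathsf Q}[\underline b],\beta)\le\alpha$, that is, $\mathbb E_{\mathsf Q}[\underline b]\ge b^\star$. Here $\underline b=\liminf_nC_n/\log n$, so Fatou's lemma completes the proof. ∎

### A.2 Proof of Proposition 4.2

We keep the notation of Appendix A.1 and write $I=\mathrm{kl}(q,p)$. Fix $h>0$ and an integer $J\ge1$. Put
$$n_i=\lceil e^{ih}\rceil,\qquad G_{i,j}=\Big(1-\frac{T_{n_i}+K}{R_{n_{i+j}}\vee1}\Big)_+.$$
The variable $G_{i,j}$ is $\mathcal F_{n_{i+j}}$-measurable and nondecreasing in $j$. Under $\mathsf Q^{n_i}$ we have $\mathrm{FDP}_{n_{i+J}}\ge G_{i,J}$. Changing measure term by term gives
$$\alpha\ge\mathbb E_{\mathsf Q}\Big[G_{i,0}+\sum_{j=1}^J\frac{\Lambda_{n_{i+j}}}{\Lambda_{n_i}}\,(G_{i,j}-G_{i,j-1})\Big].\tag{8}$$

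On $E$, we have $G_{i,j}\to1-(1-\beta)e^{-jh}$ as $i\to\infty$. The strong law for the control outcomes also gives $\liminf_ii^{-1}\log\Lambda_{n_i}\ge-bIh$ almost surely on $E$. For fixed $j$, the inequality of arithmetic and geometric means and telescoping give
$$\frac1m\sum_{i=1}^m\frac{\Lambda_{n_{i+j}}}{\Lambda_{n_i}}\ge\exp\Big\{\frac1m\sum_{l=1}^j\big(\log\Lambda_{n_{m+l}}-\log\Lambda_{n_l}\big)\Big\}.$$
On $E$, the right side has limit inferior at least $e^{-jbIh}$.

Average (8) over $i\le m$ and let $m\to\infty$. All terms are nonnegative, so Fatou's lemma yields
$$\alpha\ge\mathsf Q(E)\Big(\beta+(1-\beta)(e^h-1)\sum_{j=1}^Je^{-jh(1+bI)}\Big).$$
Letting $J\to\infty$ and then $h\downarrow0$ proves the claim. ∎

### A.3 Proof of Proposition 4.3

Let $\mathsf Q_a$ be $\mathsf Q$ conditioned on treatment $a$ having mean $p+\delta$. Let $\mathsf Q_a'$ be the same environment, except that $a$ is labeled null and the control becomes Bernoulli$(p)$ when $a$ is admitted. Let $C(a)$ count the controls assigned while $a$ is active.

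Stop the observed history at unit $n$ or at the removal of $a$, whichever comes first. By the chain rule, the Kullback–Leibler divergence of its law under $\mathsf Q_a$ from its law under $\mathsf Q_a'$ is at most $\mathrm{kl}(q,p)\,\mathbb E_{\mathsf Q_a}[C(a)]$. Apply the data processing inequality to the event that $a$ is discovered by unit $n$, and let $n\to\infty$. This gives
$$\mathrm{kl}(q,p)\,\mathbb E_{\mathsf Q_a}[C(a)]\ge\mathrm{kl}(\gamma_1,\gamma_0).$$
Finally, $\mathbb E_{\mathsf Q}[C(a)]\ge\zeta\,\mathbb E_{\mathsf Q_a}[C(a)]$, and each control is counted by at most $K$ treatments. Summing over $a\le m$ proves the claim. ∎

### A.4 Proof of Lemma 5.1

**(i)** Condition on the past at the start of a probe of a null treatment $a$. Consider the trajectory on which the next $k$ units are all assigned to $a$, and index its outcomes and means by $j=1,\dots,k$. Given $J=j$, the environment has seen only assignments to $a$ during the probe when it selects the $j$th distributions. Up to that moment the probe therefore has the law of this trajectory.

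Let $B_j$ be the event that $\sum_{l<j}Y_l\ge(p+\delta)(j-1)-\eta k$. Then
$$\mathbb P(\text{output }0)=\frac1k\,\mathbb E\sum_{j=1}^k\mathbf 1_{B_j}\big(1-\mu_j(0)\big).$$
The event $B_1$ always occurs. Let $j^*$ be the last $j\le k$ for which $B_j$ occurs. By Assumption 2 and the definition of $B_{j^*}$,
$$\begin{aligned}\sum_{j=1}^k\mathbf 1_{B_j}\big(1-\mu_j(0)\big)&\le1+\sum_{j<j^*}\big(1+\delta-\mu_j(a)\big)\\&\le1+(1-p)k+\eta k+\max_{m\le k}\Big|\sum_{j\le m}\big(Y_j-\mu_j(a)\big)\Big|.\end{aligned}$$
The martingale increments in the last sum have variance at most $1/4$. By Doob's $L^2$ inequality, the maximum has expectation at most $\sqrt k$. By (3), the probe outputs $1$ with conditional probability at least $p-2\eta=p'$.

Successive outputs can thus be coupled to dominate an i.i.d. Bernoulli$(p')$ sequence. Since $\ell'$ is increasing, the audit fails whenever $\tau'=\infty$ for that sequence. This has probability $\omega$.

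**(ii)** By Hoeffding's inequality, the treated outcomes of a probe fall below their threshold with probability at most $e^{-\eta^2k/2}\le\eta$. The outputs are therefore i.i.d. with mean at most $q+\eta\le q'$. Couple them to lie below an i.i.d. Bernoulli$(q')$ sequence. Without its cap, the audit would pass no later than the time $\tau'$ of that sequence. Each probe uses one control, so both claims follow, using Lemma 3.1(i). ∎

### A.5 Proof of Theorem 5.2

We use Chow's inequality [2]: for square-integrable martingale differences $\Delta_r$, $r>r_0$, and $x>0$,
$$\mathbb P\Big(\exists r:\Big|\sum_{j\le r}\Delta_j\Big|\ge xr\Big)\le\frac1{x^2}\sum_r\frac{\mathbb E[\Delta_r^2]}{r^2}.\tag{9}$$
If $\mathbb E[\Delta_r^2]\le\sqrt r$, the right side is at most $2/(x^2\sqrt{r_0})$, and $\sum_{j\le r}\Delta_j=o(r)$ almost surely.

All sums over nominees start at $r_0+1$, and a nominee that never arrives contributes zero. We take $r_0\ge1/\eta$.

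**Proof of (i).** We first exclude two unlikely events. A null can be discovered during the run-in only if the first unflagged null nominee passes all $g$ audits. By Lemma 5.1(i), this has probability at most $(1-\omega)^g$.

For $r>r_0$, let $\mathcal G_r$ contain everything up to the nomination of nominee $r$, including the labels and all randomness used so far. Let $N_r$ indicate that this nominee is null. Let $u_r$ be its probability of being flagged, given $\mathcal G_r$ and given that it is retested. Put $Z_r=\sum_{j\le r}u_j$. Then $\widehat Z_r-Z_r$ is a martingale whose $r$th increment has second moment at most $\sqrt r$.

Let $\Gamma$ be the event that no null is discovered during the run-in and that $|\widehat Z_r-Z_r|\le\eta r$ for all $r>r_0$. By (9),
$$\mathbb P(\Gamma^c)\le(1-\omega)^g+\frac{2}{\eta^2\sqrt{r_0}}.\tag{10}$$

Next we track the risk of an alarm. Given $\mathcal G_r$, nominee $r$ is audited with probability $c(1-u_r)/s_r$. Since $c\omega=b\mathcal L'$, Lemma 5.1(i) shows that it causes an alarm with conditional probability at least
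$$h_r=\frac{b\mathcal L'\,N_r(1-u_r)}{s_r}.$$
Put $H_r=\sum_{j\le r}h_j$, and let $I_r$ indicate that an $r$th discovery is made. Then $\mathbb E[I_r\mid\mathcal G_r]\le I_{r-1}e^{-h_r}$, so $I_re^{H_r}$ is a nonnegative supermartingale that starts at a value of at most one. Let $H^*=\sup_{r\ge r_0}I_rH_r$. Ville's inequality gives $\mathbb P(H^*>x)\le e^{-x}$ for $x\ge0$. Consequently, for every $\kappa>0$,
$$\mathbb E\big[e^{-H^*/\kappa}\big]\ge\frac{\kappa}{1+\kappa}.\tag{11}$$

Now work on $\Gamma$, and consider $r>r_0$ with $I_r=1$. Put
$$t_r=r-\sum_{j\le r}N_j,\qquad S_r=r-\sum_{j\le r}N_ju_j.$$
Here $t_r$ is the number of non-nulls among the first $r$ discoveries. We have $t_r\le S_r$ and $t_{r_0}=S_{r_0}=r_0$. Since no alarm has been raised,
$$S_r\ge r-\widehat Z_r-\eta r\ge(1-\beta-2\eta)r,\qquad S_{r-1}\ge s_r-2\eta r\ge\frac{1-\beta-3\eta}{1-\beta-\eta}\,s_r.$$
Set $\kappa=b\mathcal L'(1-\beta-3\eta)/(1-\beta-\eta)$. The second chain gives $N_r(1-u_r)/S_{r-1}\le h_r/\kappa$.

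A non-null discovery adds one to both $t$ and $S$, which cannot lower $t/S$. A null discovery multiplies $t/S$ by
$$\frac{S_{r-1}}{S_{r-1}+1-u_r}\ge e^{-h_r/\kappa}.$$
Hence $t_r/S_r\ge e^{-H_r/\kappa}$, and so $t_r/r\ge(1-\beta-2\eta)e^{-H^*/\kappa}$. By (11),
$$\mathbb E\Big[\sup_n\mathrm{FDP}_n\Big]\le1-(1-\beta-2\eta)\frac{\kappa}{1+\kappa}+\mathbb P(\Gamma^c).$$
As $\eta\downarrow0$, Lemma 3.1(ii) gives $\kappa\to b\mathcal L$, so $1-(1-\beta-2\eta)\kappa/(1+\kappa)\to\Phi(b,\beta)$. Choose $\eta$ small, then $k$ as in (3), and then $g$ large. By (10), part (i) holds for all large $r_0$.

**Proof of (ii).** In a favorable environment the nominees are i.i.d. Call a nominee *weak* if its mean is below $p+\delta-\eta/2$, and put $e_m=e^{-m\eta^2/8}$. By Hoeffding's inequality, a retest of size $m$ fails to flag a weak nominee with probability at most $e_m$. It flags a nominee with mean at least $p+\delta$ with probability at most $e_m$.

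Take $r_0$ so large that $e_m\le\eta/2$ for every retest size in use. A retest then flags a random nominee with probability at most $\beta+\eta/2$. Write $\bar u_r$ for this probability at size $m_r$, and put $\bar Z_r=\sum_{j\le r}\bar u_j$.

*Alarms.* There are three possible sources.

* The run-in ends almost surely and involves at most $r_0$ unflagged nominees. Each is weak with probability at most $e_{r_0}/(1-\beta-\eta)$. By Lemma 5.1(ii), the run-in raises an alarm with probability at most $r_0\{e_{r_0}/(1-\beta-\eta)+g\rho'^{\,r_0}\}$.
* An alarm in step 2 requires $\widehat Z_r-\bar Z_r>\eta r/2$. Stopped at the first alarm, this difference is a martingale when we condition on the history through the preceding discovery. By (9), the probability is at most $8/(\eta^2\sqrt{r_0})$.
* An alarm in step 3 has probability at most $\sum_{r>r_0}(e_{m_r}+\rho'^{\,m_r})$.

All three bounds tend to zero as $r_0\to\infty$. We choose $r_0$ so that their sum is at most $\varepsilon$. It remains to prove the three limits almost surely on the event of no alarm.

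*Controls.* Let $\chi_r$ count the controls spent on nominee $r>r_0$. Let $\mathbb E_{r-1}$ denote conditional expectation given the history through discovery $r-1$. Lemma 5.1(ii) gives
$$\mathbb E_{r-1}[\chi_r]\le\frac{b(1-\bar u_r)+c\,m_re_{m_r}}{s_r},\qquad \mathbb E_{r-1}[\chi_r^2]\le\frac{c\,\big(\mathbb E_{q'}[\tau'^2]+m_r^2e_{m_r}\big)}{s_r}.$$
The second bound is at most a deterministic constant times $1/r$. The martingale series $\sum_r(\chi_r-\mathbb E_{r-1}[\chi_r])/\log r$ therefore converges almost surely. The terms $m_re_{m_r}$ are summable, so Kronecker's lemma gives
$$\sum_{j\le r}\chi_j\le b\sum_{j\le r}\frac{1-\bar u_j}{s_j}+o(\log r).$$
Since $\widehat Z_j-\bar Z_j=o(j)$, we have $s_j/(j-\bar Z_j)\to1$. Moreover, $1-\bar u_j$ is the increment of $j-\bar Z_j$, so
$$\sum_{j\le r}\frac{1-\bar u_j}{j-\bar Z_j}\le\log\frac{r-\bar Z_r}{r_0}\le\log r.$$
The first $r$ discoveries thus use at most $(b+o(1))\log r$ controls, including the finitely many in the run-in. Taking $r=R_n+1\le n+1$ gives $\limsup_nC_n/\log n\le b$.

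*Discoveries.* Let $x_r$ count the units spent retesting and auditing nominee $r$. Then $\mathbb E[x_r]\le(k+1)m_r/\sqrt r$, so $\sum_rx_r/r<\infty$ almost surely. Kronecker's lemma gives $\sum_{j\le r}x_j=o(r)$.

The numbers of screening units between successive nominations are i.i.d., with mean $1/\theta$ by Wald's identity. Every nominee after the run-in is discovered. The strong law now gives $R_n/n\to\theta$ and $\mathrm{FDP}_n\to\mathbb P(\text{null}\mid\text{nominated})$. ∎

### A.6 Proof of Corollary 5.3

On the event in the corollary, $R_\infty=\infty$, $\underline\beta=\beta$ and $\underline b\le b$. By (2), its probability is at most $\alpha/\Phi(b,\beta)$.

Conversely, $\mathsf Q$ is favorable. Run Algorithm 1 with probability $\min\{1,\alpha/(\Phi(b,\beta)+\varepsilon)\}$, and otherwise stop at once. This design has at most one active treatment and is $\alpha$-valid by Theorem 5.2(i). Given that the algorithm is run, the event has probability at least $1-\varepsilon$ by Theorem 5.2(ii). Letting $\varepsilon\downarrow0$ proves the formula. For $\beta<\alpha$, the inequality $\Phi(b,\beta)\le\alpha$ is equivalent to $b\ge b^\star$. ∎

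## B Auxiliary Results

### B.1 Proof of Lemma 3.1

**(i)** By Markov's inequality, $\mathbb P_q(\tau>m)\le\mathbb P_q(\Pi_m\ge1)\le\mathbb E_q[\Pi_m^{1/2}]=\rho^m$.

**(ii)** Sparre Andersen's identity [5, Section XII.7], applied to the random walk $\log\Pi_j$, states that for $0<s<1$,
$$\sum_{j\ge0}s^j\,\mathbb P_x(\tau>j)=\exp\Big\{\sum_{j\ge1}\frac{s^j}j\,\mathbb P_x(\Pi_j>1)\Big\}.$$
For $x=q$, letting $s\uparrow1$ gives $\mathbb E_q[\tau]$. For $x=p$, multiplying by $1-s$ and letting $s\uparrow1$ gives $\mathbb P_p(\tau=\infty)$. Their ratio is Lorden's formula [9]:
$$\mathcal L=\exp\Big\{-\sum_{j\ge1}\frac{\mathbb P_p(\Pi_j\le1)+\mathbb P_q(\Pi_j>1)}j\Big\}.$$
The $j$th numerator equals $\sum_{y\in\{0,1\}^j}\min\{\mathbb P_p(y),\mathbb P_q(y)\}$. It is continuous in $(q,p)$ and at most $\rho^j$. The series therefore converges locally uniformly, which proves (ii).

**(iii)** We have $\frac{1-p}{1-q}\le\Pi_\tau\le1$ under $\mathbb P_q$. For $0<z\le1$, we have $z\log(1/z)\le1-z\le\log(1/z)$. Apply this to $z=\Pi_\tau$ and use Wald's identity $\mathbb E_q[\log(1/\Pi_\tau)]=\mathrm{kl}(q,p)\,\mathbb E_q[\tau]$. ∎

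### B.2 The total reflection of the CUSUM statistic

The first lemma is a form of the Bayes characterization of $\mathcal L$ in [9]. We include a proof for completeness.

**Lemma B.1.** *There are a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ and a constant $D<\infty$ with the following properties.*

*(a) $\varphi(x)=x$ for $x\le1$.*

*(b) $\varphi(x)\le\mathcal L+\mathbb E_q[\varphi(x\ell(\xi_1))]$ for all $x$.*

*(c) $|\varphi(x\ell(y))-\varphi(x)|\le D$ for all $x$ and $y\in\{0,1\}$, and $\varphi(x)=O(\log x)$ as $x\to\infty$.*

*Proof.* Let $\nu$ range over the $\mathbb P_q$-integrable stopping times of $(\xi_j)$. Each is either identically zero or at least one. Define
$$\mathcal L^*=\sup_{\nu\ge1}\frac{1-\mathbb E_q[\Pi_\nu]}{\mathbb E_q[\nu]}\in[\mathcal L,1],\qquad \varphi(x)=\inf_{\nu\ge0}\mathbb E_q[\mathcal L^*\nu+x\Pi_\nu].$$
Since $\mathbb E_q[\Pi_\nu]\le1$, the function $\varphi$ is nondecreasing and $1$-Lipschitz. Conditioning on $\xi_1$ gives
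$$\varphi(x)=\min\big\{x,\ \mathcal L^*+\mathbb E_q[\varphi(x\ell(\xi_1))]\big\}.\tag{12}$$
For $x\le1$ and $\nu\ge1$, we have $\mathbb E_q[\mathcal L^*\nu+x\Pi_\nu]\ge1-(1-x)\mathbb E_q[\Pi_\nu]\ge x$. This proves (a).

For $x>1$, some $\nu\ge1$ satisfies $x(1-\mathbb E_q[\Pi_\nu])>\mathcal L^*\mathbb E_q[\nu]$, so $\varphi(x)<x$. Thus $\varphi(x)$ equals the second term in (12) for all $x>1$, and also for $x=1$ by continuity. Since $\Pi_j\ge1$ for $j<\tau$, the process $\mathcal L^*(j\wedge\tau)+\varphi(\Pi_{j\wedge\tau})$ is a martingale that starts at $1$. Fatou's lemma and (a) give $\mathcal L^*\mathbb E_q[\tau]+\mathbb E_q[\Pi_\tau]\le1$. Hence $\mathcal L^*=\mathcal L$, and (12) gives (b).

For (c), let $\lambda=\max\{\ell(1),1/\ell(0)\}$, and let $\nu_\lambda$ be the first time that $\Pi_j\le1/\lambda$. It is integrable because $\mathbb P_q(\nu_\lambda>m)\le\sqrt\lambda\,\rho^m$. Waiting until $\nu_\lambda$ and then following any stopping rule shows that $\varphi(\lambda x)\le\varphi(x)+D$, where $D=\mathcal L\,\mathbb E_q[\nu_\lambda]$. Together with monotonicity, this gives both parts of (c). ∎

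**Lemma B.2.** *For every design and every $\varepsilon>0$, the reflections in (6) satisfy*
$$\sum_{i\le n}w_i\le(\mathcal L+\varepsilon)\,C_n+O(1)\qquad\mathsf Q\text{-almost surely}.$$

*Proof.* Put $\Delta_i=\varphi(M_{i-1}\ell_i)-\varphi(M_{i-1})$. Reflections take place within $[0,1]$, so Lemma B.1(a) gives $\varphi(M_i)-\varphi(M_{i-1})=\Delta_i+w_i$. Summing,
$$\sum_{i\le n}w_i=\varphi(M_n)-1-\sum_{i\le n}\Delta_i.\tag{13}$$
We have $\Delta_i=0$ unless $A_i=0$. Given $\mathcal F_{i-1}$ and $A_i=0$, Lemma B.1 shows that $|\Delta_i|\le D$ and that $\Delta_i$ has mean at least $-\mathcal L$.

Center each $\Delta_i$ at its conditional mean given $\mathcal F_{i-1}$ and $A_i$. The resulting martingale has predictable quadratic variation at most $D^2C_n$. By the martingale strong law, it converges if this variation stays bounded, and it is $o(C_n)$ otherwise. Therefore
$$-\sum_{i\le n}\Delta_i\le(\mathcal L+\varepsilon/2)\,C_n+O(1).$$

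To bound $\varphi(M_n)$, generate the control outcomes in advance as an i.i.d. Bernoulli$(q)$ sequence $(\xi_j)$. Induction on (6) gives $M_n\le M^*_{C_n}$, where
$$M_m^*=\max_{0\le j\le m}\ \prod_{l=j+1}^m\ell(\xi_l).$$
Ville's inequality, applied to these products in reverse order, gives $\mathsf Q(M_m^*\ge m^2)\le m^{-2}$. By the Borel–Cantelli lemma and Lemma B.1(c), $\varphi(M_n)=O(\log(C_n+2))$ almost surely. Substituting both bounds in (13) proves the lemma. ∎
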